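# When Does Sparsity Beat Complexity? Sharp Limits to Learning in Random-Feature Pricing Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compute, to leading order, the best out-of-sample performance of any learning algorithm when the stochastic discount factor (SDF) combines $P$ nonlinear random factors. The risk prices may have any degree of sparsity. We work in continuous time over $T$ periods, with exogenous characteristics and covariances. We assume that complexity $c=P/T$ diverges and that risk prices are bounded in norm and assigned to factors at random. The factors are bounded Lipschitz features whose effective dimension, like $T$, is large relative to $\log^3P$. Up to $o(T)$, the smallest attainable loss in expected log wealth is the minimum over $k$ of $k\log c$ plus the loss of ridge once the $k$ largest risk prices are removed. A single portfolio rule attains this value for all risk prices. With $K$ equally priced factors, ridge on all $P$ factors is asymptotically optimal until its cumulative loss reaches $K\log c$. After that date, the complexity wedge vanishes. A dense model can thus be unbeatable when the true SDF has only $O(T/\log c)$ factors.

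**Keywords:** Complexity, sparsity, stochastic discount factor, random features, limits to learning

**JEL:** C11, C55, C58, G11, G12

## 1 Introduction

Very large factor models price the cross-section of returns remarkably well. Didisheim et al. (2023) (DKKM henceforth) turn stock characteristics into as many as a million random factors and combine them by ridge regression. Out-of-sample performance keeps improving as factors are added. DKKM suggest that expected returns reflect tens of thousands of weak factors. They also show that a *complexity wedge* separates the ridge portfolio from the efficient one, and they ask how this wedge is related to the data-generating process.

Ridge alone cannot answer this question. If few of the factors are priced, another algorithm might find them and close the wedge. To know what the wedge means, we need the performance of the best algorithm for each configuration of risk prices. We also need it for nonlinear features of persistent characteristics, whereas the theory in DKKM treats signals that are linear in uncorrelated shocks and independent over time. This paper solves that problem in the high-complexity limit.

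### The Cost of Finding a Factor

Consider an investor who faces $P$ random factors for $T$ periods. Her *loss* is her shortfall in expected log wealth relative to an investor who knows the SDF. It equals $T/2$ times her average squared pricing error.

She can deal with a priced factor in two ways. She can try to identify it, which costs about $\log c$ in log wealth, where $c=P/T$. Or she can leave it in a pool that she trades by ridge. Let $W_T(\tau)$ be the loss of ridge on a pool whose squared risk prices sum to $\tau$. Let $\tau_k$ be the sum of all squared risk prices except the $k$ largest. Our main result is that nothing improves on the best combination of these two approaches:

$$
\text{Smallest feasible loss}\;=\;\min_k\Big\{\underbrace{k\log c}_{\text{search}}+\underbrace{W_T(\tau_k)}_{\text{ridge}}\Big\}+o(T).\tag{1}
$$

The lower bound covers the lasso, exhaustive subset search, and trained neural networks. The upper bound is attained by one rule that does not know how sparse the SDF is.

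We prove (1) in a diffusion model with exogenous characteristics and covariances, as $c\to\infty$. The SDF is spanned by the drawn factors, and its risk prices are bounded in norm and assigned at random. The features are bounded and Lipschitz. Their effective dimension and $T$ must both be large relative to $\log^3P$. Within these limits, the activation function, the number of assets, the path of characteristics, and the factor covariance spectrum are unrestricted.

### Implications for the Virtue of Complexity

Suppose that exactly $K$ factors are priced, with equal magnitudes. Then (1) has a sharp threshold at

$$
K^*=\frac{W_T(\tau_0)}{\log c}=\frac{T\times\text{complexity wedge of ridge}}{2\log c},\tag{2}
$$

where the wedge is measured in squared Sharpe ratio. Above $K^*$, sparsity has no leading-order value. Ridge on all $P$ factors is optimal even for an investor who knows that only $K$ are priced. Below $K^*$, ridge is optimal up to a critical date, after which the wedge disappears.

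Since $K^*=O(T/\log c)$, the threshold is a vanishing fraction of the sample size. The success of a dense model against every competitor therefore does not establish that many factors are priced.

The technical obstacle is that nonlinear features are not Gaussian vectors. A direct calculation would require large deviations for sums of such vectors in high dimension. We reduce the problem to one-dimensional estimates. We compare the true factors with a second draw from the posterior and test the factors in that draw one at a time. The tests are ordered by how often the two draws agree, and this ordering produces the minimum in (1).

### Literature

Kelly et al. (2024) and Didisheim et al. (2023, 2024) develop the theory of complex ridge portfolios. Chen et al. (2025) bound the error of linear estimators and extend the bound to all learners when ridge is the Bayes rule. Da et al. (2024) derive the optimal feasible Sharpe ratio for rare and weak alphas of individual assets. Our factors can greatly outnumber the assets, and their dependence is central to the problem. Giannone et al. (2021) question whether economic data support sparse models. Afsharhajari and Li (2026) report that sparse portfolios overtake dense ones in the DKKM design when the candidate set is very large.

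The closest mathematical results concern designs with independent Gaussian entries. Reeves et al. (2019) prove an all-or-nothing transition for sparse regression. Luneau et al. (2020) obtain a mutual information formula of the same form as (1) for discrete coefficient distributions. In those models, nothing can be predicted out of sample before the first transition. In ours, ridge can earn a substantial Sharpe ratio during that phase.

For nonlinear features of Gaussian inputs, Hu and Lu (2023) prove Gaussian equivalence for regularized estimators. Cui et al. (2023) and Camilli et al. (2023) study optimal learning of networks whose width is at least proportional to the sample size. We make no distributional assumption on the inputs, and our transition occurs at width $o(T)$.

We borrow several tools. The link between filtering error and information is due to Duncan (1970); see Weissman (2010) for mismatched priors. Our upper bound is a resolvability bound in the sense of Barron and Cover (1991), applied to a prior like that of George and McCulloch (1993). Viewing sparse regression as a coding problem follows Jin et al. (2011) and Joseph and Barron (2012). Splitting a log-determinant by successive cancellation comes from Varanasi and Guess (1997), and our final averaging step is the extension of Lovász (1983). The contribution is the matching lower bound for nonlinear random features and arbitrary profiles of risk prices.

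## 2 Random-Feature Pricing Kernel

There are $N$ assets, traded on $[0,T]$. The $N\times P$ matrix $S_t$ has columns $s_1(t),\dots,s_P(t)$, which we call signals.

**Assumption 1 (Returns)** *Cumulative excess returns satisfy*

$$
dR_t=V_tS_t\lambda\,dt+V_t^{1/2}dB_t.\tag{3}
$$

*The path $V_t$ is deterministic, bounded, measurable, and positive definite. The Brownian motion $B$ is independent of $(S,\lambda)$.*

The efficient portfolio is $w_t=S_t\lambda$, and the SDF follows $dM_t/M_t=-w_t'V_t^{1/2}dB_t$. Cumulative factor returns and their realized covariance matrix are

$$
F_t=\int_0^tS_u'\,dR_u,\qquad \Psi_t=\int_0^tS_u'V_uS_u\,du .
$$

Let $\mathcal H$ be the Hilbert space of $\mathbb R^N$-valued paths with $\|\phi\|^2=T^{-1}\int_0^T|\phi(t)|^2dt$. We identify factor $j$ with $\phi_j=V^{1/2}s_j\in\mathcal H$. Thus $\|\phi_j\|^2$ is its average variance.

**Assumption 2 (Random Factors)** *We have $\phi_j=e_jf(\omega_j)$, where the $\omega_j$ are standard Gaussian vectors, the $e_j$ are uniform signs, and all are independent. The deterministic map $f$ satisfies*

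$$
\|f(\omega)\|\le1,\qquad \|f(\omega)-f(\tilde\omega)\|\le d^{-1/2}|\omega-\tilde\omega| .
$$

We call $d$ the *effective dimension*. The leading example is a hidden layer applied to characteristics $X_{i,t}$:

$$
s_j(t)=e_jN^{-1/2}\big(\varsigma(\omega_j'X_{i,t})\big)_{i=1}^N .
$$

Let $\varsigma$ be bounded by one and $1$-Lipschitz, such as a sine or a cosine, and let $V_t\le I$. Then Assumption 2 holds with $1/d$ equal to the largest eigenvalue of $(NT)^{-1}\sum_i\int_0^TX_{i,t}X_{i,t}'dt$. If this matrix is scaled to have unit trace, $d$ is the effective number of characteristics. The characteristics may be persistent or nonstationary. Random exogenous paths are handled by conditioning on them.

**Assumption 3 (Risk Prices)** *Fix a constant $\bar\tau$ and a profile $\theta_1\ge\dots\ge\theta_P\ge0$ with $\sum_i\theta_i^2\le\bar\tau$. The vector $\lambda$ is a uniformly random signed permutation of $\theta$, independent of $S$.*

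We write $\tau_k=\sum_{i>k}\theta_i^2$, so that $\tau_0=|\lambda|^2$. The profile may be sparse, dense, or anything in between.

The permutation says that the numbering and signs of random factors are uninformative. A strategy that ignores these conventions has the same expected performance at every fixed $\lambda$ with profile $\theta$. For such strategies, our results involve no prior.

**Assumption 4 (High Complexity)** *As $T\to\infty$, we have $c=P/T\to\infty$ and $\log^3P=o(\min\{d,T\})$.*

Everything except $\bar\tau$ may depend on $T$.

## 3 Feasible Portfolios, Ridge, and Information

A *feasible strategy* is a square-integrable portfolio process $\pi_t\in\mathbb R^N$ that depends on the signals and on returns up to $t$. It may use $V$, $f$, and $\theta$. Its loss through date $t$ is

$$
L_t(\pi)=\frac12E\int_0^t(\pi_u-w_u)'V_u(\pi_u-w_u)\,du,\qquad L_t^*=\inf_\pi L_t(\pi).\tag{4}
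$$

This is the shortfall in expected log wealth relative to $w$. The integrand is also the squared Hansen–Jagannathan distance of the SDF built from $\pi$. Define the out-of-sample Sharpe ratio by

$$
SR(\pi)=\frac{T^{-1}E\int_0^T\pi_t'\,dR_t}{\big(T^{-1}E\int_0^T\pi_t'V_t\pi_t\,dt\big)^{1/2}} .
$$

The infeasible value is $SR^2_{infeas}=SR^2(w)=\tau_0E\|\phi_1\|^2$. Optimizing the scale of $\pi$ in (4) gives

$$
\sup_{\pi\text{ feasible}}SR^2(\pi)=SR^2_{infeas}-\frac2TL_T^* .\tag{5}
$$

### 3.1 The Loss of the Ridge Portfolio

Given the signals, let $\mathbb P_\lambda$ be the law of returns through date $t$. For a prior $Q$ on $\lambda$, let $\mathbb P_Q$ be the corresponding mixture, and let $\pi^Q_u$ be $S_u$ times the date-$u$ posterior mean of $\lambda$. The prior $N(0,\tau_0I/P)$ gives the ridge portfolio

$$
\pi_t^{ridge}=S_t\big(\Psi_t+(P/\tau_0)I\big)^{-1}F_t .
$$

Define

$$
W_t(\tau)=\tfrac12E\log\det(I+\tau\Psi_t/P).\tag{6}
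$$

This function is continuous and nondecreasing in both arguments. In $\tau$ it is concave and $T/2$-Lipschitz, because $\operatorname{tr}\Psi_t\le PT$.

**Lemma 1** *Under Assumptions 1–3, if $Q$ is a finite mixture of Gaussian laws or point masses, then $L_t(\pi^Q)=E\,KL(\mathbb P_\lambda\|\mathbb P_Q)$. Moreover, $L_t^*$ is the mutual information between $\lambda$ and returns through $t$, given $S$, and*

$$
L_t(\pi^{ridge})=W_t(\tau_0).\tag{7}
$$

Ridge thus has the same loss in sparse and dense economies with the same $\tau_0$. So does every strategy that is linear in past returns, since $E[\lambda\lambda']=\tau_0I/P$ for every profile. Only nonlinear strategies can benefit from sparsity.

### 3.2 The Smallest Feasible Complexity Wedge

We use the following prior to build a nonlinear strategy. Draw $k$ uniformly from $\{0,\dots,\lfloor T\rfloor\}$, and draw a uniform set $A$ of $k$ factors. Draw $\tau$ uniformly from $\{j/T:1\le j\le\lceil2\bar\tau T\rceil\}$. Then draw independent coefficients

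$$
\lambda_j\sim N(0,\ \tau/P+\bar\tau/k)\ \text{ for }j\in A,\qquad \lambda_j\sim N(0,\ \tau/P)\ \text{ for }j\notin A.\tag{8}
$$

Call the resulting portfolio $\pi^{mix}$. It averages ridge portfolios that penalize a few factors less than the others. It does not use $\theta$ or $f$.

**Theorem 1 (Limits to Learning)** *Under Assumptions 1–4, uniformly over profiles and over $t\in[0,T]$,*

$$
L_t^*=D_t+o(T)\quad\text{and}\quad L_t(\pi^{mix})=D_t+o(T),\qquad D_t=\min_{0\le k\le P}\big\{k\log c+W_t(\tau_k)\big\}.\tag{9}
$$

The features enter (9) only through the eigenvalues of the factor covariance matrix. Their higher moments have no leading-order value to any algorithm. Combining the theorem with (5) gives a bound that applies to all feasible strategies.

**Corollary 2 (Feasible Hansen–Jagannathan Bound)** *Under Assumptions 1–4,*

$$
\sup_{\pi\text{ feasible}}SR^2(\pi)=SR^2_{infeas}-\frac2T\min_k\big\{k\log c+W_T(\tau_k)\big\}+o(1),
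$$

*and $\pi^{mix}$ attains the supremum up to $o(1)$.*

## 4 Sparse Economies and the Virtue of Complexity

Ridge corresponds to $k=0$ in (9). We can therefore say exactly when it can be improved.

**Corollary 3 (The Value of Sparsity)** *Under Assumptions 1–4,*

$$
L_t(\pi^{ridge})-L_t^*=\max_k\big\{W_t(\tau_0)-W_t(\tau_k)-k\log c\big\}+o(T).\tag{10}
$$

*The maximum is zero if $T\theta_1^2\le2\log c$.*

Risk prices below this hurdle matter only through their sum of squares. They can be pooled into a short list.

**Corollary 4 (Sparse Twins)** *Under Assumptions 1–4, every profile has a twin with the same $\tau_0$ and at most $1+T\tau_0/(2\log c)$ nonzero entries. The two economies have the same infeasible Sharpe ratio and the same ridge loss. Their optimal losses agree up to $o(T)$ at every date.*

When the priced factors are equally important, discovery is abrupt. Each factor that is found removes noise from the search for the others. This makes $k\log c+W_t(\tau_k)$ concave in $k$, so the minimum is attained at an endpoint.

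**Theorem 5 (Ridge, Then Discovery)** *Suppose Assumptions 1–4 hold and the profile has $K$ nonzero entries, each equal to $(\tau/K)^{1/2}$, with $\tau>0$ fixed. Then*

$$
L_t^*=\min\{W_t(\tau),\,K\log c\}+o(T).\tag{11}
$$

*Let $t^*$ be the first date at which $W_t(\tau)=K\log c$, or $T$ if there is none.*

1. *On $[0,t^*]$, ridge is optimal up to $o(T)$.*
2. *On $[t^*,T]$, the additional loss of $\pi^{mix}$ is $o(T)$.*
3. *Suppose $W_t(\tau)+\delta T\le K\log c\le CT$ for constants $\delta,C>0$. Then any set of $O(K)$ factors selected at date $t$ contains $o(K)$ priced factors in expectation.*

For an example in which both phases are nontrivial, take $N$ proportional to $T$, $V_t=I$, and the time-invariant signals $f(\omega)=\omega/\max\{|\omega|,\sqrt N\}$. Here $d=N$. The remark at the end of Appendix B gives $W_t(\tau)=\frac N2\log(1+t\tau/N)+o(T)$. Ridge captures a positive share of the squared Sharpe ratio, and discovery occurs near $t^*=(N/\tau)(c^{2K/N}-1)$ if this date precedes $T$.

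## 5 Evidence against a Dense Pricing Kernel

The same formula measures how quickly data distinguish a given profile from a dense Gaussian one. Let $\mathbb P^\theta$ be the joint law of signals and returns through $t$ under Assumption 3. Let $\mathbb P^{dense}$ be their law when $\lambda\sim N(0,\tau_0I/P)$ instead.

**Proposition 6** *Under Assumptions 1–4, $KL(\mathbb P^\theta\|\mathbb P^{dense})$ equals the difference in (10). For the profile of Theorem 5, it is*

$$
\big(W_t(\tau)-K\log c\big)_++o(T).
$$

*Whenever the divergence is $o(T)$, every test of the dense model with size at most $e^{-\delta T}$, for a fixed $\delta>0$, has power tending to zero.*

Evidence of sparsity thus accumulates at a positive rate exactly when sparsity has leading-order economic value. We do not claim that tests of fixed size are powerless.

## 6 Magnitudes and Scope

DKKM use $T=360$ months and $P=10^6$, so $\log c\approx7.9$. Suppose, hypothetically, that ridge earns an annual Sharpe ratio of 4 over these thirty years. If the infeasible ratio is 5, formula (2) gives $K^*\approx17$. If it is 10, the formula gives $K^*\approx160$. These numbers only illustrate the leading term, since our error bounds decay slowly in $c$.

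Several cases are outside our results. They include characteristics that depend on past returns, covariances estimated from discrete observations, and bounded $c$. Assumption 2 describes one family of features, and we have not verified it for the mixture of bandwidths and the final rank transformation in DKKM. Finally, $\pi^{mix}$ sums over exponentially many models. Theorem 1 limits fast algorithms too, but we do not show that one of them attains the bound.

## A Proofs of Lemma 1 and of the Upper Bound

Throughout the appendices, $\ell=\log c$.

**Proof of Lemma 1.** Condition on $S$. By Girsanov's theorem,

$$
d\mathbb P_\lambda/d\mathbb P_0=\exp\big(\lambda'F_t-\tfrac12\lambda'\Psi_t\lambda\big).
$$

This is the wealth generated by the portfolio $S\lambda$. By Itô's formula, its average under $Q$ is the wealth generated by $\pi^Q$. Hence, under $\mathbb P_\lambda$,

$$
\log\frac{d\mathbb P_\lambda}{d\mathbb P_Q}=\int_0^t(w-\pi^Q)'V^{1/2}dB+\frac12\int_0^t(w-\pi^Q)'V(w-\pi^Q)\,du .
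$$

The posterior mean grows at most linearly in $F_u$, so the stochastic integral has mean zero. This proves the first claim. The loss (4) is minimized by the posterior mean under the true law of $\lambda$. For that prior, the expected divergence is the mutual information.

The statistic $F_t$ is sufficient, and observing it is equivalent to observing $N(\Psi_t^{1/2}\lambda,I)$. For $Q=N(0,\Omega)$, put $C=\Psi_t^{1/2}\Omega\Psi_t^{1/2}$. Then

$$
KL(\mathbb P_\lambda\|\mathbb P_Q)=\tfrac12\log\det(I+C)+\tfrac12\operatorname{tr}\big[(I+C)^{-1}\Psi_t^{1/2}(\lambda\lambda'-\Omega)\Psi_t^{1/2}\big].\tag{12}
$$

Taking $\Omega=\tau_0I/P=E[\lambda\lambda']$ gives (7). □

**Proof that $L_t(\pi^{mix})\le D_t+o(T)$.** Let $k$ attain the minimum in (9). Since $D_t\le W_t(\tau_0)\le\bar\tau T/2$, we have $k\le\bar\tau T/(2\ell)=o(T)$.

Let $A$ be the set of factors that receive $\theta_1,\dots,\theta_k$. Let $\tau$ be the smallest grid point that is at least $\tau_kP/(P-k)$, so that $\tau=\tau_k+o(1)$. The component $(A,\tau)$ of (8) has a covariance matrix $\Omega$ and a prior weight $p$, where

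$$
\log(1/p)=\log\tbinom Pk+O(\log T)\le k\ell+k\log(eT/k)+O(\log T)=k\ell+o(T).
$$

The mixture density is at least $p$ times the density of this component. Also $E[\lambda\lambda'\mid A]\le\Omega$. Lemma 1 and (12) therefore give

$$
L_t(\pi^{mix})\le\log(1/p)+\tfrac12E\log\det(I+C_1+C_2).
$$

Here $C_1=\tau\Psi_t/P$, and $C_2\ge0$ has rank at most $k$ and trace at most $\bar\tau T$. Now use $\det(I+C_1+C_2)\le\det(I+C_1)\det(I+C_2)$. The first factor contributes $W_t(\tau)=W_t(\tau_k)+o(T)$. The second contributes at most $\frac k2\log(1+\bar\tau T/k)=o(T)$, and nothing if $k=0$. □

## B Proof of the Lower Bound in Theorem 1

It remains to show that $L_t^*\ge D_t-o(T)$. We take an arbitrary sequence of profiles and dates, which gives uniformity.

### B.1 Preliminaries

Replace each $\phi_j$ by $\phi_j1_{[0,t]}$. This preserves Assumption 2. Let $\phi$ denote a generic factor, and let $\Sigma=E[\phi\otimes\phi]$, so that $\operatorname{tr}\Sigma\le1$.

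We use only the symmetry of $\phi$, the bound $\|\phi\|\le1$, and two consequences of Assumption 2. For $0\le G\le I$, $\|h\|\le1$, and $x>0$,

$$
\operatorname{Var}\langle\phi,G\phi\rangle\le4/d,\qquad \Pr\big(|\langle h,\phi\rangle|>\langle h,\Sigma h\rangle^{1/2}+x\big)\le2e^{-dx^2/2}.\tag{13}
$$

The first is the Gaussian Poincaré inequality. The second is Gaussian concentration for $\langle h,f(\omega)\rangle$, whose mean is at most $\langle h,\Sigma h\rangle^{1/2}$ in absolute value.

Define $\Gamma(u)=\frac12\log\det(I+u\Sigma)$. Its derivative $\frac12\operatorname{tr}[(I+u\Sigma)^{-1}\Sigma]$ is nonincreasing and lies in $[0,\frac12]$. The matrix $\Psi_t/P$ has the same nonzero eigenvalues as $(T/P)\sum_j\phi_j\otimes\phi_j$. Jensen's inequality thus gives

$$
W_t(\tau)\le\Gamma(T\tau).\tag{14}
$$

Let $\xi_i$ be the signed factor that receives $\theta_i$, and put $b_i=\sqrt T\theta_i$. The $\xi_i$ are independent copies of $\phi$ and are independent of the signed permutation. Observing returns through $t$ is equivalent to observing $\mu+Z$, where $\mu=\sum_ib_i\xi_i$ and $Z$ is white noise on $\mathcal H$. Pairings with $Z$ are series in a fixed orthonormal basis. They converge almost surely for vectors independent of $Z$.

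Write $\mathcal I(\mu)=I(\mu;\mu+Z\mid S)$. By Lemma 1, $L_t^*=\mathcal I(\mu)\le\bar\tau T/2$.

### B.2 Reduction to Lists

Fix $\eta\in(0,\frac12)$. We first let $T\to\infty$ and then let $\eta\to0$. Divide the indices into four classes.

- An index is *large* if $b_i^2>\ell/\eta$. Their number is $n_0\le\eta\bar\tau T/\ell$.
- An index is *medium* if $\eta<b_i^2\le\ell/\eta$. Their number is $n\le\bar\tau T/\eta$.
- The last $\lfloor\eta P\rfloor$ indices are *spare*. Their $b_i^2$ sum to at most $\eta\bar\tau T$.
- All other indices are *small*.

Since $n_0+n=o(P)$, the classes are disjoint for large $T$.

**Removing the spare terms.** Write $\mu=\mu_0+\mu_1$, where $\mu_1$ collects the spare terms. Let $Z'$ be an independent white noise. The observations $\mu+Z$ and $\mu_1+\eta^{1/4}Z'$ are independent given $S$ and the signed permutation. Their joint information about the permutation is therefore at most

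$$
\mathcal I(\mu)+E\|\mu_1\|^2/(2\sqrt\eta)\le\mathcal I(\mu)+\sqrt\eta\,\bar\tau T/2 .
$$

Their difference is $\mu_0$ plus white noise of variance $1+\sqrt\eta$. Mutual information in a Gaussian channel is concave in the signal-to-noise ratio and vanishes at zero (Guo et al., 2005). So the difference carries information at least $\mathcal I(\mu_0)/(1+\sqrt\eta)$. It follows that

$$
L_t^*\ge\mathcal I(\mu_0)-2\sqrt\eta\,\bar\tau T.\tag{15}
$$

**Side information.** Put $m=\lfloor\eta^2c/\bar\tau\rfloor$. Then $\log m=\ell+O(1)$ and $n(m-1)\le\eta P$.

Assign to each medium $i$ its own $m-1$ spare vectors. Form a list $\mathcal C_i$ by inserting $\xi_i$ among them at an independent uniform position $J_i\in\{1,\dots,m\}$. For each small $i$, draw an independent uniform sign $J_i$ and set $\mathcal C_i=J_i\xi_i$. All list entries are independent copies of $\phi$ and are independent of $J$.

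Reveal the lists, the large vectors, the unused spare vectors, and the signed label that each of these vectors has in $S$. This side information is jointly independent of $Z$ with $(S,\mu_0)$, so conditioning on it cannot increase the mutual information between $\mu_0$ and $\mu_0+Z$. The labels form a uniform signed permutation independent of the vectors and of $(J,Z)$, so they can then be dropped. After subtracting the known large terms, we obtain

$$
\mathcal I(\mu_0)\ge I(J;Y\mid\mathcal C),\qquad Y=Z+\sum_{i\text{ medium or small}}b_i\xi_i .
$$

The small lists are independent of $(J_{med},\mathcal C_{med})$. The chain rule therefore gives

$$
\mathcal I(\mu_0)\ge I_{med}+I_{small},\qquad I_{med}=I(J_{med};Y\mid\mathcal C_{med}),\quad I_{small}=I(J_{small};Y\mid\mathcal C,J_{med}).\tag{16}
$$

**Ordering.** Given $(Y,\mathcal C_{med})$, let $J'$ be a conditionally independent draw from the posterior of $J_{med}$. Put $q_i=\Pr(J_i'=J_i)$. These are deterministic numbers.

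Renumber the medium indices as $1,\dots,n$ so that $q_1\ge\dots\ge q_n$. Number the small indices after them. Sums below run over these two classes. Define

$$
Y_i=Y-\sum_{j<i}b_j\xi_j,\qquad u_i=\eta T+\sum_{j\ge i}b_j^2,\qquad G_i=(I+u_i\Sigma)^{-1},\qquad g_i=\tfrac12b_i^2\operatorname{tr}(G_i\Sigma).
$$

Then $Y_i=b_i\xi_i+Y_{i+1}$. The residual $Y_{i+1}$ is centered, is independent of $\xi_i$, and has covariance at most $G_i^{-1}$.

We have $g_i=b_i^2\Gamma'(u_i)$ and $\Gamma(u_i)-\Gamma(u_{i+1})\le b_i^2\Gamma'(u_{i+1})$. The nonnegative differences $\Gamma'(u_{i+1})-\Gamma'(u_i)$ sum to at most $\frac12$. Since $b_i^2\le\ell/\eta$ and $\Gamma(\eta T)\le\eta T/2$, for every $k$,

$$
\sum_{i>k}g_i\ge\Gamma\Big(\sum_{i>k}b_i^2\Big)-\frac{\eta T}2-\frac\ell{2\eta}.\tag{17}
$$

### B.3 Small Risk Prices

**Lemma 2** $I_{small}\ge(1+\eta)^{-1}\sum_{i>n}g_i$.

**Proof.** The statistic $\chi_i=\langle G_i\mathcal C_i,Y_i\rangle$ is a function of $(Y,\mathcal C,J_{<i})$. By the chain rule, $I_{small}\ge\sum_{i>n}I(J_i;\chi_i)$. Since $J_i\chi_i=\langle G_i\xi_i,Y_i\rangle$,

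$$
E[J_i\chi_i]=b_i\operatorname{tr}(G_i\Sigma),\qquad E[\chi_i^2]\le(1+b_i^2)\operatorname{tr}(G_i\Sigma).
$$

Pinsker's inequality and the Cauchy–Schwarz inequality give

$$
I(J_i;\chi_i)\ge\tfrac12E\big[E[J_i\mid\chi_i]^2\big]\ge\frac{E[J_i\chi_i]^2}{2E[\chi_i^2]}\ge\frac{g_i}{1+\eta}.\qquad\square
$$

### B.4 A Test for One Factor

For a medium index $i$, define

$$
\Lambda_i(a,y)=b_i\langle G_ia,y\rangle-\tfrac12b_i^2\langle a,G_ia\rangle,\qquad \rho_i(y)=E_\phi\big[e^{\Lambda_i(\phi,y)}\big].
$$

**Lemma 3** *There is a sequence $\kappa\ge0$ tending to zero such that $E[\rho_i(Y_i)]\le e^{\kappa b_i^2}$ for all $i\le n$.*

**Proof.** Fix $a$ with $\|a\|\le1$. Put $h=G_ia$ and $\zeta=\langle h,\phi\rangle$. Then $\zeta$ is symmetric, $|\zeta|\le1$, and

$$
\|h\|^2+u_iE[\zeta^2]=\langle a,G_ia\rangle\le1 .
$$

In particular, $E[\zeta^2]\le1/(\eta T)$. We use $\cosh x\le1+\frac12x^2\cosh x$ and $b_ib_j\le\ell/\eta$ to get

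$$
\log E[e^{b_ib_j\zeta}]\le\tfrac12b_i^2b_j^2\,E[\zeta^2\cosh(\ell\zeta/\eta)].
$$

Summing over $j\ge i$ and adding the contribution of $Z$ gives

$$
\log E[e^{\Lambda_i(a,Y_i)}]\le\tfrac12b_i^2\,\bar\tau T\,E\big[\zeta^2(\cosh(\ell\zeta/\eta)-1)\big].\tag{18}
$$

By Assumption 4, we can choose $x$ with $\ell x\to0$ and $dx^2/\log P\to\infty$. We also have $\ell^2=o(T)$. On the event $|\zeta|\le(\eta T)^{-1/2}+x$, the factor $\cosh(\ell\zeta/\eta)-1$ is uniformly $o(1)$. This event contributes $o(1/T)$ to the last expectation in (18).

By (13), its complement contributes at most $2e^{\ell/\eta-dx^2/2}=o(1/T)$. Both bounds are uniform in $a$ and $i$. Integrating over $a$ completes the proof. □

Now set

$$
U_i(a,y)=\Lambda_i(a,y)-\kappa b_i^2+1-e^{-\kappa b_i^2}\rho_i(y).
$$

This statistic cannot be large for an unrelated factor, and it is close to $g_i$ for the true one.

**Lemma 4** *For all $y$, $E_\phi[e^{U_i(\phi,y)}]\le1$. Moreover, $E[U_i(\xi_i,Y_i)]\ge g_i-\kappa b_i^2$. The numbers $v_i^2=E[(U_i(\xi_i,Y_i)-g_i)_+^2]$ satisfy $\sum_{i\le n}v_i^2=O(T)$.*

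**Proof.** With $r=e^{-\kappa b_i^2}\rho_i(y)$, the first expectation equals $re^{1-r}\le1$. It is zero if $r=\infty$. Next,

$$
\Lambda_i(\xi_i,Y_i)=\tfrac12b_i^2\langle\xi_i,G_i\xi_i\rangle+b_i\langle G_i\xi_i,Y_{i+1}\rangle .
$$

This has mean $g_i$, so Lemma 3 gives the second claim. The two terms are uncorrelated, and (13) bounds the variance of their sum by $b_i^4/d+b_i^2$. Since $U_i\le\Lambda_i+1$, we get $v_i^2\le2(b_i^4/d+b_i^2+1)$. These bounds sum to $O(T)$ because $b_i^2\le\ell/\eta=o(d)$ and $n\le\bar\tau T/\eta$. □

### B.5 Medium Risk Prices

Put $\ell'=\log m-\log\ell-\sqrt\ell$. Then $\ell'/\ell\to1$, and $0<\ell'\le\ell$ for large $T$.

**Lemma 5** $I_{med}\ge\sum_{i\le n}\big[q_i\ell'+(1-q_i)g_i\big]-o(T)$.

**Proof.** In this proof, $J$ and $\mathcal C$ refer to the medium indices. Let $\mathbb P$ be the law of $(\mathcal C,J,Y,J')$.

Define a second law $\mathbb Q$ with the same marginal for $(\mathcal C,J,Y)$. Under $\mathbb Q$, independently across $i$, we set $J_i'=J_i$ with probability $1/\ell$. Otherwise, $J_i'$ is uniform on the other $m-1$ positions. Writing $H$ for entropy,

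$$
KL(\mathbb P\|\mathbb Q)=-H(J\mid Y,\mathcal C)+\sum_{i\le n}\Big[q_i\log\ell+(1-q_i)\log\frac{m-1}{1-1/\ell}\Big].
$$

Since $I_{med}=n\log m-H(J\mid Y,\mathcal C)$, for large $T$,

$$
I_{med}\ge KL(\mathbb P\|\mathbb Q)+(\log m-\log\ell)\sum_{i\le n}q_i-2n/\ell .\tag{19}
$$

Let $\xi_i'$ be the entry of $\mathcal C_i$ at position $J_i'$. Define

$$
Y_i'=Y-\sum_{j<i}b_j\xi_j',\qquad U=\sum_{i\le n}1\{J_i'\ne J_i\}\,U_i(\xi_i',Y_i').
$$

Under $\mathbb Q$, condition on $J$, $J'$, $Y$, and $\xi_1,\dots,\xi_n$. The vectors $\xi_i'$ with $J_i'\ne J_i$ are spare vectors, which do not enter $Y$. They are therefore conditionally independent copies of $\phi$. The residual $Y_i'$ involves only the earlier ones. Integrating from the last index to the first, Lemma 4 gives $E_{\mathbb Q}[e^U]\le1$. The Donsker–Varadhan inequality then gives

$$
KL(\mathbb P\|\mathbb Q)\ge E_{\mathbb P}[U].
$$

Under $\mathbb P$, the triples $(\mathcal C,J',Y)$ and $(\mathcal C,J,Y)$ have the same law, because $J'$ is a posterior draw. Hence $(\xi_i',Y_i')$ has the same law as $(\xi_i,Y_i)$. Write $1\{J_i'\ne J_i\}=1-1\{J_i'=J_i\}$, and apply Lemma 4 and the Cauchy–Schwarz inequality:

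$$
E_{\mathbb P}\big[1\{J_i'\ne J_i\}\,U_i(\xi_i',Y_i')\big]\ge g_i-\kappa b_i^2-q_ig_i-\sqrt{q_i}\,v_i .
$$

Finally, $\sqrt{q_i}\,v_i\le q_i\sqrt\ell+v_i^2/\sqrt\ell$. Substitute these bounds into (19). The errors $\kappa\sum b_i^2$, $\sum v_i^2/\sqrt\ell$, and $2n/\ell$ are all $o(T)$. □

### B.6 Combining the Terms

Set $q_0=1$ and $q_{n+1}=0$. By our ordering, the numbers $q_k-q_{k+1}$ are nonnegative and sum to one. Summation by parts gives

$$
\sum_{i\le n}\big[q_i\ell'+(1-q_i)g_i\big]=\sum_{k=0}^n(q_k-q_{k+1})\Big[k\ell'+\sum_{k<i\le n}g_i\Big]\ge\min_{k\le n}\Big[k\ell'+\sum_{k<i\le n}g_i\Big].
$$

Combine this with (15)–(17), Lemmas 2 and 5, and the bound $\sum_ig_i\le\bar\tau T/2$. With $C$ depending only on $\bar\tau$,

$$
L_t^*\ge\min_{k\le n}\Big[k\ell'+\Gamma\Big(\sum_{i>k}b_i^2\Big)\Big]-C\sqrt\eta\,T-o(T).
$$

The sum inside $\Gamma$ omits the spare indices and $k+n_0$ others. It is therefore at least $T\tau_{k+n_0}-\eta\bar\tau T$. Also $n_0\ell'\le\eta\bar\tau T$. Since $\Gamma$ is nondecreasing and $\frac12$-Lipschitz, enlarging $C$ gives

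$$
L_t^*\ge\min_{k\le P}\big[k\ell'+\Gamma(T\tau_k)\big]-C\sqrt\eta\,T-o(T).
$$

This minimum is at least $\ell'/\ell$ times the corresponding minimum with $\ell$, and the latter is at most $\bar\tau T/2$. Letting $T\to\infty$ and then $\eta\to0$, we conclude that

$$
L_t^*\ge\min_k\big[k\ell+\Gamma(T\tau_k)\big]-o(T).\tag{20}
$$

By (14), $L_t^*\ge D_t-o(T)$. Together with Appendix A, this proves Theorem 1. □

**Remark.** For the flat profile $\theta_i^2=\tau/P$, the minimum in (20) is attained at $k=0$ for large $T$. Since $L_t^*\le W_t(\tau)$, it follows from (14) that $W_t(\tau)=\Gamma(T\tau)+o(T)$.

## C Proofs for Sparse Economies

**Proof of Corollaries 3 and 4.** Equation (10) follows from (7) and (9).

Let $k_0$ be the number of indices with $T\theta_i^2>2\ell$. Since $W_t$ is $T/2$-Lipschitz, $k\ell+W_t(\tau_k)$ is nondecreasing for $k\ge k_0$. So $D_t$ depends on the profile only through $\tau_0,\dots,\tau_{k_0}$. The case $k_0=0$ completes Corollary 3.

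For Corollary 4, keep the first $k_0$ entries. Replace the others by $\lceil T\tau_{k_0}/(2\ell)\rceil$ equal entries whose squares sum to $\tau_{k_0}$. Each new entry satisfies $T\theta_i^2\le2\ell$, so $D_t$ is unchanged. Since $k_0\le T(\tau_0-\tau_{k_0})/(2\ell)$, the count follows. □

**Proof of Theorem 5.** For $k\le K$, we have $\tau_k=\tau(1-k/K)$. The objective in (9) is concave on $[0,K]$ and increasing beyond $K$. This gives (11). We have $D_t=W_t(\tau)$ up to $t^*$, and $D_t$ is constant afterwards. Parts 1 and 2 now follow from (7) and (9).

For part 3, fix $\eta<\min\{\frac12,\delta/\tau\}$. For large $T$, all $K$ priced indices are medium, and all other $b_i$ vanish. Hence $\mu=\mu_0$ and $I_{med}\le L_t^*\le W_t(\tau)$. By symmetry, all $q_i$ equal a common value $q$. Lemma 5, (17), and (14) give

$$
W_t(\tau)\ge qK\ell+(1-q)W_t(\tau)-\eta T/2-o(T).
$$

Therefore $q\le\eta/(2\delta)+o(1)$.

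Let $p_i(r)$ be the posterior probability that $J_i=r$, given returns and the side information of Section B.2. Then $E\sum_{i,r}p_i(r)^2=Kq$. A selection of at most $C'K$ factors corresponds to a set $\mathcal S$ of at most $C'K$ list positions. The expected number of priced factors selected is

$$
E\sum_{(i,r)\in\mathcal S}p_i(r)\le(C'K)^{1/2}(Kq)^{1/2}.
$$

Divide by $K$, let $T\to\infty$, and then let $\eta\to0$. □

**Proof of Proposition 6.** By Lemma 1, $L_t(\pi^{ridge})$ and $L_t^*$ are expected log-likelihood ratios of $\mathbb P_\lambda$ against the dense and the true mixtures. Their difference is $KL(\mathbb P^\theta\|\mathbb P^{dense})$. The formulas follow from (10) and (11).

If a rejection region $\mathcal R$ satisfies $\mathbb P^{dense}(\mathcal R)\le e^{-\delta T}$, the data-processing inequality gives

$$
\mathbb P^\theta(\mathcal R)\le\frac{KL(\mathbb P^\theta\|\mathbb P^{dense})+\log2}{\delta T}.
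$$

This tends to zero when the divergence is $o(T)$. □
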